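# Ignore the Proxy or Include It? Override Rules for Policy Learning with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker holding a noisy proxy for a latent trait can ignore it or add it to the targeting rule. Opocher (2026) bounds the two welfare losses by the latent heterogeneity in treatment effects, $\sigma_0$, and by a multiple of the proxy's root mean squared error, $\rho$. I determine how far the smaller bound can be improved for linear scores and a trait with bounded conditional density. A third option is to follow a covariate-based rule unless the proxy contradicts it by a clear margin. For every symmetric unimodal distribution of classical error, empirical welfare maximization over these *override rules* is minimax up to constants among all procedures. When the best covariate-based rule is linear and the error is non-differential, the large-sample minimax regret is of order $\min\{\sigma_0,\rho,(\sigma_0\rho)^{2/3}\}$. Linear rules, with or without the proxy, stay at $\min\{\sigma_0,\rho\}$, and so does every rule if the error may be differential. With classical Gaussian errors, the number of measurements per person needed to bring regret down to a small fixed share of $\sigma_0$ falls from order $\sigma_0^{-2}$ to order $\log(1/\sigma_0)$.

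## 1 Introduction

The return to a cash grant or a training program often depends on traits, such as business skill, that can only be measured with error. Before using such a measure for targeting, a policymaker needs to know how accurate it must be.

Opocher (2026) addresses this problem by comparing two kinds of rule with an oracle that sees the trait. Sampling error aside, a flexible Covariate-Based (CB) rule loses at most $\sigma_0$, the variation in treatment effects due to the trait. An Augmented rule, which uses the proxy in place of the trait, loses at most a multiple of $\rho$. Each bound is sharp when only its own parameter is restricted. Together they suggest that the proxy is useful only if $\rho$ is of smaller order than $\sigma_0$. This leaves two questions.

First, can any rule beat both bounds at once?

One can, if the error is non-differential, meaning that it carries no information on treatment effects given the covariates and the trait. The reason is that the two kinds of rule make different mistakes. Noise does the most harm when it overturns a decision that the covariates had right. The opposite mistake, failing to correct the covariates, is cheap if it is confined to a small group, because a trait that explains little variance cannot deliver large gains on a small group. This suggests keeping the CB decision unless the proxy contradicts it by a margin. I bound the regret of such override rules for general policy classes. For linear classes, I prove a matching lower bound against all procedures, separately for each symmetric unimodal error distribution.

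Second, how much measurement does the policymaker need?

When the trait matters little, far less than the two bounds suggest. The table gives the orders of magnitude for linear classes that contain the best CB rule, with non-differential error and all other constants held fixed.

| Rules and errors | Large-sample regret at $\sigma_0=\rho$ | Measurements per person to cut regret to a small fixed share of $\sigma_0$ |
|---|---|---|
| Better of CB and Augmented | $\rho$ | $\sigma_0^{-2}$ |
| Override, bounded mean squared error | $\rho^{4/3}$ | $\sigma_0^{-1}$ |
| Override, classical Gaussian error | $\rho^{3/2}\log^{1/4}(1/\rho)$ | $\log(1/\sigma_0)$ |

No procedure improves on the last two rows. The restriction on the error is also needed: if it may be differential, no procedure improves on the first row.

Section 1.1 discusses related work and Section 2 sets up the model. Section 3 contains the regret bounds, Section 4 applies them to data collection, and Section 5 concludes. Proofs are in the Appendix.

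### 1.1 Contribution to the Literature

The closest work is Opocher (2026), from which I take the model, the oracle benchmark and the design problem. That paper builds on Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). Its lower bound for Augmented rules uses a population with the largest possible latent heterogeneity, so it does not determine the minimax regret when heterogeneity and error are both restricted. I determine that regret for linear classes. It can be of smaller order than the regret of either class, and so is out of reach of methods that select between them (Mbakop and Tabord-Meehan, 2021).

Other recent work on targeting with noise asks different questions. Liu and Ghassami (2026) design policies when mismeasured confounders leave treatment effects partially identified. Lu and Smits (2026) study the loss that noise causes in threshold selection.

Falling back on a default in doubtful cases is an old idea. It appears in the reject option of Chow (1970), in safe policy improvement (Laroche, Trichelair and Tachet des Combes, 2019), and in policy learning with abstention (Sawarni, Jin, Whitehouse and Syrgkanis, 2025). In the last two, the default guards against sampling uncertainty. Here it guards against error in each person's measurement, and it remains useful however large the sample is.

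The proofs borrow three devices. Splitting the population by distance to the decision boundary is standard in classification (Audibert and Tsybakov, 2007). Assigning independent types to many covariate values follows Devroye (1982) and, in treatment choice, Stoye (2009). The Gaussian margin in Proposition 1 has the form of the thresholds of Donoho and Johnstone (1994).

## 2 Setting, Definitions, and Assumptions

**Data Generating Process.** A unit has covariates $X\in\mathbb R^d$, a latent trait $A\in\mathbb R$, potential outcomes $Y(0),Y(1)$, and a treatment indicator $D$. Its proxy is $\hat A=A+\varepsilon$, and $F$ denotes the marginal distribution of $\varepsilon$. The policymaker sees $n$ independent copies of $(Y,D,X,\hat A)$, where $Y=Y(D)$. The treatment effect is $\tau=Y(1)-Y(0)$, with conditional means $\tau(X,A)$ and $\tau(X)$.

**Policy Rules.** CB rules form a class $\mathcal G_x$ of functions $g:\mathbb R^d\to\{0,1\}$. A second class $\mathcal G_{x,a}$ consists of rules $G_\theta(x,a)=\mathbf 1\{s_\theta(x,a)\ge0\}$ with real-valued scores. An Augmented rule is $G_\theta(X,\hat A)$.

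**Definition 1 (Override rules).** The class $\mathcal H$ consists of the rules
$$
H_{g,\theta,\gamma}(x,\hat a)=\mathbf 1\{s_\theta(x,\hat a)+\gamma\,(2g(x)-1)\ge0\},\qquad g\in\mathcal G_x,\quad G_\theta\in\mathcal G_{x,a},\quad \gamma\in[0,\infty].
$$

The rule follows $g$ unless the score points the other way by the margin $\gamma$. Equivalently, the CB recommendation enters the score as one more regressor. The cases $\gamma=0$ and $\gamma=\infty$ are the Augmented and CB rules.

**Welfare and Regret.** The welfare of a rule $G$ is $W(G)=\mathbb E[Y(0)+\tau G]$. The regret of a learned rule is
$$
R(\hat G)=\sup_\theta W(G_\theta(X,A))-\mathbb E_{P^n}\big[W(\hat G(X,\hat A))\big].
$$
With propensity score $e(x)$, the estimated override rule is
$$
\hat H\in\arg\max_{H\in\mathcal H}\ \frac1n\sum_{i=1}^n\left(\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)}\right)H(X_i,\hat A_i).
$$
The margin is chosen along with $g$ and $\theta$, so $\hat H$ has no tuning parameter.

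For a set $\mathcal P$ of data generating processes, let $\mathcal R_n(\mathcal P)=\inf_{\hat G}\sup_{P\in\mathcal P}R(\hat G)$. The infimum is over all procedures, possibly randomized, that return any measurable function of $(x,\hat a)$ with values in $[0,1]$.

Two quantities measure what CB rules miss:
$$
\bar\sigma=\mathbb E\sqrt{\mathbb V(\tau(X,A)\mid X)},\qquad
\Delta=\mathbb E[\tau(X)_+]-\sup_{g\in\mathcal G_x}\mathbb E[\tau(X)g(X)].
$$
The first is latent heterogeneity. The second is the approximation error of $\mathcal G_x$, and it is zero when that class contains the best CB rule.

### 2.1 Main Assumptions

**Assumption 1 (Experiment).**
1. **Bounded Outcomes** - $Y(0),Y(1)\in[-M/2,M/2]$.
2. **Random Assignment** - $(Y(0),Y(1),\hat A)\perp D\mid X$, and $e(x)$ is known.
3. **Overlap** - $e(x)\in[k,1-k]$ for some $k\in(0,1/2)$.

**Assumption 2 (Measurement error).**
1. **Independence** - $\varepsilon\perp A\mid X$.
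2. **Non-differential Error** - $\mathbb E[\tau\mid X,A,\varepsilon]=\tau(X,A)$.

**Assumption 3 (Policy classes).**
1. **VC Classes** - $\mathcal G_x$ and $\mathcal G_{x,a}$ have VC dimension at most $v$, where $v\ge1$.
2. **Margin Condition** - $\mathbb P(|s_\theta(X,A)|<t\mid X=x)\le\kappa t$ for all $\theta$, $x$ and $t\ge0$.
3. **Lipschitz Scores** - $|s_\theta(x,a)-s_\theta(x,a')|\le L_s|a-a'|$.
4. **Free Intercept** - If $s_\theta$ is a score of the class, so is $s_\theta+c$ for every real $c$.

Assumptions 2.2 and 3.4 are additions to those of Opocher (2026), whose flexibility condition I do not impose. Assumption 2.2 is a standard restriction (Carroll, Ruppert, Stefanski and Crainiceanu, 2006). It allows the error to be biased and its distribution to vary with $X$. It holds in particular for *classical* error, by which I mean error independent of $(X,A,Y(0),Y(1),D)$. Section 3.4 relaxes it. Suprema over policy classes are assumed measurable.

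**Example 1 (Linear classes).** Let $d\ge1$, $\mathcal G_x=\{\mathbf 1\{\beta_0+\beta'x\ge0\}\}$ and $s_\theta(x,a)=\pm a+\theta_0+\theta_1'x$. Assumption 3 holds with $v=d+2$ and $L_s=1$ exactly when the density of $A$ given $X$ is at most $\kappa/2$.

All lower bounds below concern these linear classes. The symbols $\asymp$ and $\gtrsim$ hide constants that depend only on $k$.

## 3 Learning Policies with Override Rules

Section 3.1 gives the general bounds and Section 3.2 evaluates them in two error models. Section 3.3 makes the comparison with CB and Augmented rules. Section 3.4 treats differential error.

### 3.1 Performance for a Given Error Distribution

For $u\in[0,\infty]$, let $\Psi(u)=\mathbb E\min\{1,(\kappa L_s|\varepsilon|-u)_+\}$, and define
$$
\Gamma(F,\sigma,\Delta)=\inf_{u\in[0,\infty]}\Big\{M\,\Psi(u)+\sigma\sqrt{u\wedge1}+\Delta\,(u\wedge1)\Big\}.\tag{1}
$$

**Theorem 1 (Regret bound for override rules).** *Under Assumptions 1–3, for a universal constant $C$,*
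$$
R(\hat H)\le C\,\frac Mk\sqrt{\frac vn}+\Gamma(F,\bar\sigma,\Delta).
$$

In (1), $u=\kappa\gamma$ is the rescaled margin. The first term is the cost of errors larger than the margin. The other two are the gains forgone by keeping the default near the boundary. The endpoints $u=\infty$ and $u=0$ give $\bar\sigma+\Delta$ and at most $M\kappa L_s\sqrt{\mathbb E\varepsilon^2}$. These are the approximation terms in Theorems 1 and 3 of Opocher (2026), with the same constants. Any improvement comes from the interior.

Call $F$ *symmetric unimodal* if it consists of a possible atom at zero and an even density that is non-increasing on $(0,\infty)$. Let $\mathcal P(F,\sigma_0,\Delta_0)$ contain the processes that satisfy Assumptions 1–3 with classical error $\varepsilon\sim F$, $\bar\sigma\le\sigma_0$ and $\Delta\le\Delta_0$.

**Theorem 2 (Minimax lower bound for all procedures).** *For the linear classes, every symmetric unimodal $F$, all $\sigma_0,\Delta_0\ge0$ and all $n\ge1$,*
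$$
\mathcal R_n\big(\mathcal P(F,\sigma_0,\Delta_0)\big)\ge\frac1{68}\left(M\sqrt{\frac dn\wedge1}+\Gamma(F,\sigma_0,\Delta_0)\right).
$$

For $n\ge d$, the minimax regret is therefore of order $M\sqrt{d/n}+\Gamma$ for each such $F$. The rule $\hat H$ uses none of $F$, $\sigma_0$ and $\Delta_0$. A procedure that knows all three, and may use deconvolution or rules of any shape, gains at most a constant factor.

### 3.2 Performance under Bounded Mean Squared Error and Gaussian Error

From here on the classes are linear, $0<\sigma_0\le M$, and $\lambda=\kappa\rho\in(0,1]$. Let $\mathcal P_0(\sigma_0,\rho)$ contain the processes that satisfy Assumptions 1–3 with $\bar\sigma\le\sigma_0$, $\Delta=0$ and $\mathbb E\varepsilon^2\le\rho^2$.

**Corollary 1 (Bounded mean squared error).** *For $n\ge d$,*
$$
\mathcal R_n\big(\mathcal P_0(\sigma_0,\rho)\big)\asymp M\sqrt{\frac dn}+\min\Big\{\sigma_0,\ M\lambda,\ M^{1/3}(\sigma_0\lambda)^{2/3}\Big\},
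$$
*and $\hat H$ attains this rate.*

The third entry is the smallest when $\lambda^2<\sigma_0/M<\sqrt\lambda$. The proxy thus starts to lower the order of large-sample regret once $\sigma_0/M$ exceeds $\lambda^2$. Comparing the first two entries alone would put this threshold at $\lambda$.

**Remark 1.** The exponent $2/3$ persists when the population is known. Take $\kappa=2$, and suppose that $z=(2M\lambda^2/\sigma_0)^{2/3}$ lies in $[\lambda,1/2]$. On an observed stratum of probability $\lambda^2/z^2$, let $A\sim U[-z,1-z]$, $\tau=M\operatorname{sign}(A)$, and $\varepsilon=\pm z/2$ with equal probabilities. Elsewhere let $\tau=\varepsilon=0$. Then $\bar\sigma\le\sigma_0$, $\Delta=0$ and $\mathbb E\varepsilon^2=\rho^2$. Within the stratum, the event $|\hat A|<z/2$ has probability $z$ and leaves both signs of $A$ equally likely given $\hat A$. Every rule therefore loses at least $M\lambda^2/(2z)=2^{-5/3}M^{1/3}(\sigma_0\lambda)^{2/3}$.

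For Gaussian error, write $\mathcal P_N(\sigma_0,\rho)=\mathcal P(N(0,\rho^2),\sigma_0,0)$, $\ \omega=M\sqrt\lambda/\sigma_0$, and $\operatorname{Log}x=\log(e+x)$.

**Corollary 2 (Gaussian error).** *For $n\ge d$,*
$$
\mathcal R_n\big(\mathcal P_N(\sigma_0,\rho)\big)\asymp M\sqrt{\frac dn}+\min\Big\{\sigma_0,\ M\lambda,\ \sigma_0\sqrt\lambda\,(\operatorname{Log}\omega)^{1/4}\Big\},
$$
*and $\hat H$ attains this rate.*

When the third entry is of smaller order than the other two, override rules also attain the exact constant.

**Proposition 1 (Exact constant).** *Along any sequence of parameters with $\omega\to\infty$ and $\lambda^2\log\omega\to0$,*
$$
\lim_{n\to\infty}\mathcal R_n\big(\mathcal P_N(\sigma_0,\rho)\big)=(1+o(1))\,\sigma_0\sqrt\lambda\,\Big(\tfrac12\log\omega\Big)^{1/4}.
$$
*Override rules with margin $\gamma=\rho\sqrt{2\log\omega}$ attain this value, and so does $\hat H$.*

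### 3.3 Minimax Comparison with CB and Augmented Rules

The improvement does not come from a tighter analysis of the original rules.

**Theorem 3 (Lower bound for CB and Augmented rules).** *For every symmetric $F$, there is a single $P\in\mathcal P(F,\sigma_0,0)$ under which every rule based on $X$ alone, and every linear Augmented rule, has regret at least*
$$
\tfrac1{24}\min\{\sigma_0,\ M\Psi(0)\}.
$$

For Gaussian error, $\Psi(0)\asymp\lambda$. A policymaker who knows $P$ and picks the best rule from either class then still loses order $\min\{\sigma_0,M\lambda\}$. At $\sigma_0=M\lambda$, the large-sample worst-case regret of override rules is smaller by a factor of order $\lambda^{1/2}\log^{1/4}(1/\lambda)$ as $\lambda\to0$.

### 3.4 Performance when the Error Is Differential

For $\delta\in[0,2M]$, define $\mathcal P_\delta(\sigma_0,\rho)$ like $\mathcal P_0(\sigma_0,\rho)$, with Assumption 2.2 weakened to
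$$
\big|\mathbb E[\tau\mid X,A,\varepsilon]-\tau(X,A)\big|\le\delta.\tag{2}
$$

**Theorem 4 (Differential error).** *For $n\ge d$,*
$$
\mathcal R_n\big(\mathcal P_\delta(\sigma_0,\rho)\big)\asymp M\sqrt{\frac dn}+\min\Big\{\sigma_0,\ M\lambda,\ M^{1/3}(\sigma_0\lambda)^{2/3}\Big\}+\min\{\sigma_0,\ \delta\lambda\},
$$
*and $\hat H$ attains this rate.*

At $\delta=2M$, condition (2) always holds and the error model is that of Opocher (2026). The rate is then $M\sqrt{d/n}+\min\{\sigma_0,M\lambda\}$, so the smaller of that paper's two bounds is optimal among all procedures. Improving on it requires $\delta$ to be small relative to $M$. With peer rankings, for instance, rankers' mistakes about skill must be nearly unrelated to the other determinants of returns.

## 4 Data Collections for Override Rules

As in Definition 1 of Opocher (2026), the policymaker chooses a sample size $n$ and a common number $t$ of measurements per person. The learned rule is applied with the same $t$. A plan costs $n(c_n+c_tt)$ and, for $t\ge1$, yields $\rho=m_0/\sqrt t$. I consider three cases:

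- **(a)** only CB and Augmented rules are allowed, and the class is $\mathcal P_0(\sigma_0,\rho)$ or $\mathcal P_N(\sigma_0,\rho)$;
- **(b)** all rules are allowed, and the class is $\mathcal P_0(\sigma_0,\rho)$;
- **(c)** all rules are allowed, and the class is $\mathcal P_N(\sigma_0,\rho)$.

Let $B^*(R_0)$ be the least cost of guaranteeing regret at most $R_0$.

**Proposition 2 (Least-cost collection plans).** *Suppose $\kappa m_0\le1$. There is a universal $c_0>0$ such that, for $0<R_0\le c_0\sigma_0$,*
$$
B^*(R_0)\asymp\frac{dM^2}{R_0^2}\Big(c_n+c_t\max\{1,\ \kappa^2m_0^2\,T(R_0)\}\Big),
$$
*where $T$ is given in the three cases by*
$$
T_a=\frac{M^2}{R_0^2},\qquad T_b=\min\Big\{T_a,\ \frac{M\sigma_0^2}{R_0^3}\Big\},\qquad T_c=\min\Big\{T_a,\ \frac{\sigma_0^4}{R_0^4}\operatorname{Log}\frac{MR_0}{\sigma_0^2}\Big\}.
$$
*This cost is attained with $n\asymp dM^2/R_0^2$ and $t\asymp\max\{1,\kappa^2m_0^2T\}$, using $\hat H$ in cases (b) and (c).*

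The sample size has the same order in all three cases, so the saving is entirely in measurement. At $R_0=c_0\sigma_0$, the three values of $T$ are of order $(M/\sigma_0)^2$, $M/\sigma_0$ and $\operatorname{Log}(M/\sigma_0)$.

Case (c) describes the average of $t$ independent Gaussian measurements. Its lower bound also covers rules that use the measurements separately, since their deviations from the average are independent noise with a known distribution.

## 5 Conclusions

Ignoring a proxy and including it are the two ends of a family of override rules. For linear classes and symmetric unimodal classical error, choosing within this family by empirical welfare is minimax up to constants. It can improve polynomially on both ends, and it lowers the measurement needed to exploit a weak latent trait. Differential error is what can erase the gain.

These are worst-case results, and I have not measured the gain in an application. The lower bounds are for linear classes. The formula for a given error distribution is proved sharp only when that distribution is symmetric and unimodal.

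## Appendix: Formal Proofs

### A.1 The Upper Bound

For $g\in\mathcal G_x$, let
$$
\Delta_g=\mathbb E[\tau(X)_+]-\mathbb E[\tau(X)g(X)]=\mathbb E\big[(\tau(X)(1-2g(X)))_+\big].
$$

**Lemma A1.** *Suppose that Assumptions 1.1, 2.1 and 3.2–3.4 and condition (2) hold. For every $g$, $\theta$ and $u\in[0,\infty]$, with $\gamma=u/\kappa$,*
$$
W(G_\theta(X,A))-W(H_{g,\theta,\gamma}(X,\hat A))\le M\Psi(u)+\bar\sigma\sqrt{u\wedge1}+\Delta_g(u\wedge1)+\delta\,\Psi(0)\mathbf 1\{u<\infty\}.
$$

**Proof.** Write $S=s_\theta(X,A)$, $\hat S=s_\theta(X,\hat A)$, $G=\mathbf 1\{S\ge0\}$ and $H=H_{g,\theta,\gamma}(X,\hat A)$. With $Z=L_s|\varepsilon|$, we have $|\hat S-S|\le Z$. By Assumptions 3.2, 3.4 and 2.1, every interval $I$ determined by $(X,\varepsilon)$ satisfies
$$
\mathbb P(S\in I\mid X,\varepsilon)\le\kappa|I|/2.\tag{A1}
$$
Let $\eta=\mathbb E[\tau\mid X,A,\varepsilon]-\tau(X,A)$. The welfare difference equals
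$$
\mathbb E[\tau(X,A)(G-H)]+\mathbb E[\eta(G-H)].
$$
Split the first expectation using the event $N=\{G\ne g(X),\ |S|\le2\gamma\}$.

**Near the boundary.** Given $X$, the event $N$ confines $S$ to an interval of length $2\gamma$. Hence $\mathbb P(N\mid X)\le u\wedge1$. On $N$, the difference $G-H$ is either $0$ or $1-2g(X)$, so
$$
\tau(X,A)(G-H)\le|\tau(X,A)-\tau(X)|+\big(\tau(X)(1-2g(X))\big)_+.
$$
By the Cauchy–Schwarz inequality given $X$, the contribution of $N$ is at most $\bar\sigma\sqrt{u\wedge1}+\Delta_g(u\wedge1)$.

**Away from the boundary.** If $u=\infty$, then $H=g(X)$ and $G=H$ outside $N$. Let $u<\infty$, and suppose that $G\ne H$ outside $N$.

If $g(X)=1$, then $H=\mathbf 1\{\hat S\ge-\gamma\}$, and so
$$
0\le S<Z-\gamma\qquad\text{or}\qquad-\gamma-Z\le S<-2\gamma.
$$
If $g(X)=0$, then $H=\mathbf 1\{\hat S\ge\gamma\}$, and so
$$
\gamma-Z\le S<0\qquad\text{or}\qquad2\gamma<S<\gamma+Z.
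$$
Each interval has length $(Z-\gamma)_+$. By (A1), this event has probability at most $\Psi(u)$, and it contributes at most $M\Psi(u)$.

**The differential term.** Since $\mathbb E[\eta\mid X,A]=0$,
$$
\mathbb E[\eta(G-H)]=\mathbb E\big[\eta\,(H_{g,\theta,\gamma}(X,A)-H)\big].
$$
This is zero if $u=\infty$. Otherwise, the two indicators differ only if $|S+\gamma(2g(X)-1)|\le Z$. By (A1), that event has probability at most $\Psi(0)$. ∎

**Proof of Theorem 1.** For finite $\gamma$, Assumption 3.4 gives $H_{g,\theta,\gamma}=gG_{\theta'}+(1-g)G_{\theta''}$ for some $\theta',\theta''$. On a finite set, $\gamma=\infty$ gives the same labels as a large finite $\gamma$. By Sauer's lemma, $\mathcal H$ induces at most $(17e)^{3v}<2^{17v}$ labelings of $17v$ points. Its VC dimension is therefore below $17v$.

Theorem 2.1 of Kitagawa and Tetenov (2018) states the following. Under bounded outcomes, unconfoundedness, overlap and a known propensity score, the empirical welfare maximizer over a class of VC dimension $V$ has expected welfare within $C_1(M/k)\sqrt{V/n}$ of the best in the class, where $C_1$ is universal.

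By Assumption 1, this result applies to $\mathcal H$ with covariates $(X,\hat A)$. Add Lemma A1 with $\delta=0$, take the infimum over $g$ and $u$, and take the supremum over $\theta$. ∎

### A.2 The Lower Bound for All Procedures

Rescaling $A$ and $\varepsilon$ preserves the linear classes. In the lower-bound constructions I therefore take $\kappa=2$ unless stated otherwise, so that the density bound is 1. Treatment is an independent fair coin. Where only $\tau$ is specified, $Y(1)=-Y(0)=\tau/2$.

A *type* consists of a density for $A$, bounded by 1, and an effect $\tau\in[-M,M]$ that is a function of $A$. The effect must be nonnegative when $A\ge0$ and nonpositive when $A<0$. The rule $\mathbf 1\{A\ge0\}$ is then first best and is available to the oracle. With classical error, a rule that withholds treatment with probability $\phi(\hat A)$ has regret
$$
\ell_j(\phi)=\mathbb E_j\Big[|\tau|\big(\phi(\hat A)\mathbf 1\{A\ge0\}+(1-\phi(\hat A))\mathbf 1\{A<0\}\big)\Big]\ge0
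$$
on type $j$.

**Lemma A2.** *Fix types 0 and 1 and a distribution of classical error. Suppose that $\mathcal P$ contains every process in which $X$ is uniform on a finite set and each point carries one of these types. Then, for all $n$ and all $\pi\in[0,1]$,*
$$
\mathcal R_n(\mathcal P)\ge\inf_\phi\{\pi\ell_0(\phi)+(1-\pi)\ell_1(\phi)\}.
$$

**Proof.** Take $K>n$ points and draw their types independently, choosing type 0 with probability $\pi$. A given point is absent from the sample with probability at least $1-n/K$. In that case its type is independent of the learned rule. Since regret is nonnegative at every point, average regret is at least $1-n/K$ times the infimum. Let $K\to\infty$. ∎

**Proof of Theorem 2.** Write $\mathcal R$ for the minimax regret. If $F$ is a point mass at zero, then $\Gamma=0$ and only Step 4 is needed. Otherwise, let $f$ be the density part of $F$, and define
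$$
q(a)=\int_a^{a+1}f,\qquad a\ge0.
$$
The function $q$ is non-increasing. By Fubini's theorem and symmetry, $\int_w^\infty q=\frac12\mathbb E\min\{1,(|\varepsilon|-w)_+\}$ for $w\ge0$. Hence
$$
0<\int_0^\infty q\le\frac12,\qquad \Psi(2w)\le4\int_w^\infty q.\tag{A2}
$$

**Step 1: Construct the types.** For $c\in(0,1]$, set
$$
m=\frac1c\int_0^\infty\min\{c,q\},\qquad w=w(c)=m\wedge\frac12,\qquad h(a)=\frac wm\min\{c,q(a)\}\quad(a>0),
$$
and let $h=0$ on $(-\infty,0]$. On $(0,\infty)$, the function $h$ is non-increasing and at most $\min\{c,q\}$. Its integral is $cw$. Consider three types.

- **Type 0:** $A\sim U[0,1]$ and $\tau=M$.
- **Type 1:** $A$ has density $h(-a)/c$ on $a<0$ and $1-w$ on $[0,1]$, and $\tau=cM\operatorname{sign}(A)$.
- **Type 1′:** $A$ is negative, with any density between $h(-a)/c$ and 1, and $\tau=-cM$.

Populations made of types 0 and 1 have $\tau(X)\ge0$, because $w\le1/2$. They therefore have $\Delta=0$, and they satisfy $\bar\sigma\le2cM\sqrt w$. Populations made of types 0 and 1′ have $\bar\sigma=0$. They satisfy $\Delta\le cM$, as the rule that treats everyone shows.

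**Step 2: Show that the proxy confuses the types.** Under type 0, the proxy has density $p(y)=\mathbb P(y-1\le\varepsilon\le y)$. Define
$$
b(y)=\mathbb E[h(\varepsilon-y)\mathbf 1\{\varepsilon\ge0\}],\qquad\text{so that}\qquad\int b=cw\,\mathbb P(\varepsilon\ge0)\ge\frac{cw}2.
$$
We have $\ell_0(\phi)=M\int\phi\,p$. Counting only units with $A<0$ and $\varepsilon\ge0$ shows that both $\ell_1(\phi)$ and $\ell_{1'}(\phi)$ are at least $M\int(1-\phi)\,b$.

Moreover, $b\le p$ everywhere:

- If $y<0$, then $b(y)\le h(|y|)\le q(|y|)=p(y)$.
- If $0\le y\le1$, then $b(y)\le q(0)=\int_0^1f\le\int_0^yf+\int_0^{1-y}f\le p(y)$.
- If $y>1$, then $b(y)=\int_0^\infty h(a)f(y+a)\,da\le f(y)\le p(y)$.

Thus $\ell_0+\ell_1$ and $\ell_0+\ell_{1'}$ are both at least $Mcw/2$. Lemma A2 with $\pi=1/2$ gives
$$
\mathcal R\ge Mcw/4\qquad\text{whenever}\quad 2cM\sqrt w\le\sigma_0\quad\text{or}\quad cM\le\Delta_0.\tag{A3}
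$$

**Step 3: Compare with $\Gamma$.** For each $c$, there is a $u\in[0,\infty]$ with
$$
u\wedge1=2w,\qquad\Psi(u)\le4cw.\tag{A4}
$$
If $w=1/2$, take $u=\infty$. Otherwise $w=m$, and take $u=2w$. The set $\{q>c\}$ is an initial interval of length at most $m$. Hence $\int_w^\infty q\le\int_0^\infty\min\{c,q\}=cw$, and (A2) gives (A4). For $c=1$ we also have $w(1)=\int_0^\infty q$, so
$$
\Psi(0)\le4w(1).\tag{A5}
$$

I first show that $\Gamma(F,\sigma_0,0)\le28\mathcal R$ for $\sigma_0>0$. If $2M\sqrt{w(1)}\le\sigma_0$, this follows from (A3) at $c=1$, (A5), and the choice $u=0$ in (1). Otherwise, note that $2cM\sqrt{w(c)}$ is continuous in $c$ and tends to zero as $c\to0$. Choose $c$ so that it equals $\sigma_0$. By (A4) and (A3),
$$
\Gamma(F,\sigma_0,0)\le4Mcw+2cM\sqrt w\sqrt{2w}\le7Mcw\le28\mathcal R.
$$

Next, $\Gamma(F,0,\Delta_0)\le24\mathcal R$ for $\Delta_0>0$. If $\Delta_0\ge M$, use $c=1$ and (A5) as before. Otherwise take $c=\Delta_0/M$, which gives
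$$
\Gamma(F,0,\Delta_0)\le4Mcw+2Mcw\le24\mathcal R.
$$
If $\sigma_0$ or $\Delta_0$ is zero, the corresponding value of $\Gamma$ is zero.

Given two values of $u$, evaluating (1) at the smaller one shows that $\Gamma(F,\sigma_0,\Delta_0)\le\Gamma(F,\sigma_0,0)+\Gamma(F,0,\Delta_0)$. Since $\mathcal R>0$ by Step 4, in all cases $\Gamma(F,\sigma_0,\Delta_0)\le52\mathcal R$.

**Step 4: Bound the statistical error.** This is the usual Assouad argument. Let $X$ be uniform on the $d$ basis vectors, and let $A\sim U[0,1]$ be independent of everything else. Put $\beta=\frac12\sqrt{(d/n)\wedge1}$. For $\xi\in\{\pm1\}^d$, let $Y(0)=0$, and let $Y(1)=\pm M/2$ have mean $\xi_j\beta M/2$ at the $j$th vector. Then $\bar\sigma=\Delta=0$, and the score $a+2\xi'x$ is first best.

Samples from two processes that differ in one sign have Kullback–Leibler divergence
$$
\frac n{2d}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac n{2d}\cdot\frac83\beta^2\le\frac13.
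$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniform $\xi$, any procedure therefore errs at each vector with probability at least $1/4$. An error costs $\beta M/2$, so $M\sqrt{(d/n)\wedge1}\le16\mathcal R$. Adding Step 3 proves the theorem. ∎

### A.3 The Two Error Models

**Proof of Corollary 1.** If $\mathbb E\varepsilon^2\le\rho^2$, then $\Psi(0)\le\lambda$. Also $\Psi(u)\le\lambda^2/(4u)$, because $(x-u)_+\le x^2/(4u)$. Evaluating (1) at $\infty$, at $0$ and at $u^*=(M\lambda^2/\sigma_0)^{2/3}$ gives
$$
\Gamma(F,\sigma_0,0)\le\min\big\{\sigma_0,\ M\lambda,\ \tfrac54M^{1/3}(\sigma_0\lambda)^{2/3}\big\}.
$$
Theorem 1 yields the upper bound.

For the lower bound, let $z$ be the point of $[\lambda,1]$ nearest to $u^*$. Let $\kappa\varepsilon$ be uniform on $[-z,z]$ with probability $\lambda^2/z^2$, and zero otherwise. This distribution is symmetric unimodal and has $\mathbb E\varepsilon^2\le\rho^2$. For $u\le z/2$ it gives $\Psi(u)\ge\lambda^2/(8z)$. For larger $u$, the second term of (1) is at least $\sigma_0\sqrt{z/2}$. Hence
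$$
\Gamma(F,\sigma_0,0)\ge\tfrac18\min\{M\lambda^2/z,\ \sigma_0\sqrt z\}.
$$
The minimum equals $M\lambda$ if $u^*<\lambda$, equals $\sigma_0$ if $u^*>1$, and equals $M^{1/3}(\sigma_0\lambda)^{2/3}$ otherwise. Apply Theorem 2. ∎

**Proof of Corollary 2.** By Theorems 1 and 2, it suffices to evaluate $\Gamma$. Let $Q$ be standard normal with density $\varphi$. Since $\lambda\le1$,
$$
2\lambda\varphi(z+2)\le\lambda\,\mathbb P(|Q|\ge z+1)\le\Psi(\lambda z)\le\lambda\,\mathbb E(|Q|-z)_+\le2\lambda\varphi(z),\qquad z\ge0.
$$
So, for a universal $c_1>0$,
$$
c_1\lambda e^{-z^2}\le\Psi(\lambda z)\le\lambda e^{-z^2/2}.\tag{A6}
$$
Note that $M\lambda=\omega\sigma_0\sqrt\lambda$. Taking $u=\infty$, $u=0$ and $u=\lambda\sqrt{2\operatorname{Log}\omega}$ gives the upper bound.

For the lower bound, the objective in (1) is at least $\sigma_0$ when $u\ge1$. For $u=\lambda z<1$, it is at least
$$
\sigma_0\sqrt\lambda\,\big(c_1\omega e^{-z^2}+\sqrt z\big).
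$$
If $z^2\ge\frac12\operatorname{Log}\omega$, the second term suffices. Otherwise,
$$
\omega e^{-z^2}\ge\omega/\sqrt{e+\omega}\ge\tfrac14\min\{\omega,(\operatorname{Log}\omega)^{1/4}\},
$$
and the first term suffices. ∎

**Proof of Proposition 1.** The limit in $n$ exists because $\mathcal R_n$ is non-increasing. Put $z=\sqrt{2\log\omega}$ and $w=\lambda z/2$. Then $z\to\infty$, $w\to0$, and the claimed value is $\sigma_0\sqrt w$.

**Upper bound.** Take $\gamma=\rho z$ and use the notation of Lemma A1. The event $\{H\ne G=g(X)\}$ lies outside $N$. By (A6), it costs at most
$$
M\Psi(\lambda z)\le\sigma_0\sqrt\lambda=o(\sigma_0\sqrt w).
$$
The remaining disagreements lie in $N'=\{G\ne g(X),\ |S|\le\gamma+|\varepsilon|\}$. Since $\varepsilon$ is independent of $X$, (A1) gives $\mathbb P(N'\mid X)\le\kappa(\gamma+\rho)/2=w(1+1/z)$. The argument used for $N$ bounds their cost by $\sigma_0\sqrt{w(1+1/z)}+\Delta_g$. Finally, $\inf_g\Delta_g=0$, and the statistical term of Theorem 1 vanishes uniformly as $n\to\infty$.

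**Lower bound.** With $\kappa=2$, we have $w=\rho z$. Fix $0<\alpha<\alpha'<1$ and $\pi\in(0,1)$. Set $w'=\alpha w$ and $\mu=\sigma_0\sqrt{(1-w')/w'}$. Eventually,
$$
\mu\le\frac M\omega\sqrt{\frac2{\alpha z}}\le\frac M\omega.
$$
Keep type 0 from the proof of Theorem 2. For type 1, let $A\sim U[-w',1-w']$, with $\tau=-\mu$ on $A<0$ and $\tau=\mu w'/(1-w')$ on $A\ge0$. This effect has mean zero and variance $\sigma_0^2$. All populations made of these two types therefore lie in $\mathcal P_N(\sigma_0,\rho)$.

On $I=[-\alpha'w,\alpha'w]$, the density of the proxy under type 0 eventually satisfies
$$
p(y)\ge\mathbb P(-\alpha'w-\rho\le\varepsilon\le-\alpha'w)\ge\varphi(\alpha'z+1)=\omega^{-\alpha'^2-o(1)}.
$$
Hence $\pi Mp\ge\mu$ on $I$ eventually. Under type 1, the sub-density of $\hat A$ on the event $\{A<0\}$ is at most 1. So, for every $\phi$,
$$
\pi\ell_0(\phi)+(1-\pi)\ell_1(\phi)\ge(1-\pi)\,\mu\,\mathbb P_1(A<0,\ \hat A\in I)\ge(1-\pi)\,\mu w'\,\mathbb P\big(|\varepsilon|\le(\alpha'-\alpha)\rho z\big).
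$$
The right side is $(1-o(1))(1-\pi)\sigma_0\sqrt{\alpha w}$. Apply Lemma A2, and then let $\pi\to0$ and $\alpha\to1$. ∎

### A.4 The Comparisons and the Design Problem

**Proof of Theorem 3.** Let $J(z)=\mathbb E\min\{1,(-\varepsilon-z)_+\}$ and $\zeta=J(0)$. By symmetry, $\Psi(0)/4\le\zeta\le1/2$. If $\zeta=0$, the claim holds with $\tau=0$, so assume $\zeta>0$. Since $J$ is 1-Lipschitz, $J(\zeta/2)\ge\zeta/2$.

Let the first covariate take three equally likely values, and let the others be zero.

| First covariate | Distribution of $A$ | $\tau$ |
|---|---|---|
| $-\zeta$ | $U[-1,0]$ | $-M$ |
| $\zeta$ | $U[0,1]$ | $M$ |
| $1$ | $U[-1/2,1/2]$ | $\sigma_0\operatorname{sign}(A)$ |

Here $\bar\sigma=\sigma_0/3$, and the rule $\mathbf 1\{x_1\ge0\}$ shows that $\Delta=0$. The oracle rule $\mathbf 1\{A\ge0\}$ is first best.

A rule that is non-increasing in $\hat a$ at $x_1=1$ gains nothing there, so its regret is at least $\sigma_0/6$. This covers all rules based on $X$ alone and all scores with coefficient $-1$ on $\hat a$. Every remaining rule has the form $\mathbf 1\{\hat a\ge r(x_1)\}$ with $r$ affine. There are three cases.

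- If $r(\zeta)\ge-\zeta/2$, a share of at least $J(\zeta/2)$ is left untreated at $\zeta$. Regret is at least $M\zeta/6\ge M\Psi(0)/24$.
- If $r(-\zeta)\le\zeta/2$, the same bound holds by symmetry.
- Otherwise, the slope of $r$ is below $-1/2$, so $r(1)<-1/2$. At $x_1=1$, every unit with $A<0$ and $\varepsilon\ge0$ is treated. Regret is at least $\sigma_0/12$. ∎

**Proof of Theorem 4.** By Lemma A1, the approximation error of $\mathcal H$ is at most
$$
\min\{\sigma_0,\ \Gamma(F,\sigma_0,0)+\delta\lambda\}\le\Gamma(F,\sigma_0,0)+\min\{\sigma_0,\delta\lambda\}.
$$
The statistical bound in Theorem 1 does not use Assumption 2.2. Together with the bound on $\Gamma$ in the proof of Corollary 1, this gives the upper bound.

Since $\mathcal P_0\subseteq\mathcal P_\delta$, Corollary 1 supplies the first two terms of the lower bound. For the third, keep $\kappa$ general, let $X$ be constant, and take independent $A\sim N(0,\kappa^{-2})$ and $\varepsilon\sim N(0,\rho^2)$. The density of $A$ is below $\kappa/2$. Set
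$$
V=A-\mathbb E[A\mid\hat A],\qquad\tau=\mu\operatorname{sign}(V),\qquad\mu=\min\{\delta/2,\ \sigma_0/\lambda\}\le M.
$$
Condition (2) holds because $2\mu\le\delta$. Also $\tau(X)=0$, so $\Delta=0$. The correlation between $V$ and $A$ is $\lambda/\sqrt{1+\lambda^2}$. With $\Phi$ the standard normal distribution function,
$$
\tau(X,A)=\mu\,(2\Phi(\lambda\kappa A)-1),\qquad|\tau(X,A)|\le\mu\lambda\kappa|A|,\qquad\bar\sigma\le\mu\lambda\le\sigma_0.
$$
Since $V$ is independent of $\hat A$, every feasible rule has $\mathbb E[\tau G]=0$. By the Gaussian orthant formula, the oracle gains at least
$$
\mathbb E[\tau\mathbf 1\{A\ge0\}]=\frac\mu\pi\arctan\lambda\ge\frac{\mu\lambda}4\ge\frac18\min\{\sigma_0,\delta\lambda\}.\qquad∎
$$

**Proof of Proposition 2.** For $t\ge1$, put $\lambda=\kappa m_0/\sqrt t\le1$ and
$$
U_a=M\lambda,\qquad U_b=\min\{U_a,\ M^{1/3}(\sigma_0\lambda)^{2/3}\},\qquad U_c=\min\{U_a,\ \sigma_0\sqrt\lambda(\operatorname{Log}\omega)^{1/4}\}.
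$$
In each case, the best worst-case regret lies between
$$
c_2\Big(M\sqrt{(d/n)\wedge1}+\min\{\sigma_0,U\}\Big)\qquad\text{and}\qquad C_2\Big(M\sqrt{d/n}+U\Big),
$$
where $c_2$ is universal and $C_2$ depends only on $k$. For (b) and (c), this follows from the proofs of Corollaries 1 and 2. For (a), the lower bound combines Theorem 3 for Gaussian error with Step 4 of the proof of Theorem 2. The upper bound combines Lemma A1 at $u=0$ with the bound of Kitagawa and Tetenov for the Augmented class.

With $t=0$, the population of Theorem 3 forces regret at least $\sigma_0/6$. Choose $c_0<\min\{c_2,1/6\}$. Then regret at most $R_0$ requires $t\ge1$, $n\gtrsim dM^2/R_0^2$ and $U\le R_0/c_2$. Conversely, the same conditions with other constants are sufficient.

It remains to solve $U\le R_0$ for $\lambda$. In cases (a) and (b), this inequality is equivalent to $\lambda^{-2}\ge T(R_0)$.

In case (c), put $y=MR_0/\sigma_0^2$ and $y_*=y/(\operatorname{Log}y)^{1/4}$. The second entry of $U_c$ is at most $R_0$ exactly when $\omega(\operatorname{Log}\omega)^{1/4}\le y$. This holds for $\omega\le y_*$. It fails for $\omega\ge2y_*$, because
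$$
\operatorname{Log}(2y_*)\ge\operatorname{Log}y-\tfrac14\log\operatorname{Log}y\ge\tfrac34\operatorname{Log}y.
$$
Since $\lambda^{-2}=(M/\sigma_0)^4\omega^{-4}$, the resulting threshold for $\lambda^{-2}$ is of order $(\sigma_0/R_0)^4\operatorname{Log}y$.

Multiplying $R_0$ by a constant changes each $T$ by a bounded factor. The least admissible $n$ and $t$ therefore have the stated orders, and substituting them into the cost proves the result. ∎
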